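# A Short Language-Based Proof of Soundness for Compositional Synthesis of Edit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the compositional algorithm of Mohajerani, Ji and Lafortune for enforcing current-state opacity by edit functions is sound. The setting is theirs: finite automata synchronize on observable events, a global state is secret when one of its components is, and the number of consecutive erasures is bounded. The proof keeps track of two languages, those of the system and of its safe outputs. Both survive the abstractions, and membership in either can be tested component by component. Following a single editing round then shows that every nonempty controllable and nonblocking supervisor yields edit functions embedded in the monolithic All Edit Structure. This structure is understood to record the erasure count, without which the statement is false.

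## I. INTRODUCTION

A system is opaque when an intruder who knows its model and watches its output can never be certain that a secret holds [2]. For discrete event systems, the secret may be a set of states [3] or a language [4]. Translations between the two forms are given in [5], [6], and [7] is a recent survey.

A system that is not opaque can be repaired by restricting its behavior [8] or by altering its output. Insertion functions [9] add fictitious events to the output, and edit functions [10] may also erase genuine ones. Ji, Yin and Lafortune [11] represent edit functions in a game called the three-player observer (TPO), and collect the admissible ones in the All Edit Structure (AES). Editing under incomparable observations is studied in [12].

For modular systems, one wants to avoid building the observer of the whole composition. Local observers and variants of observation equivalence [13] are used for verification in [14], [15], and abstraction is applied to edit functions in [16]. Mohajerani, Ji and Lafortune [1] combine these ideas in Algorithm CA-AES, which builds one TPO per abstracted component and computes a supervisor for their composition. Their main theorem, the last one in [1, Section V], says that the edits allowed by this supervisor come from edit functions in the monolithic AES.

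The proof in [1] is the only one we know. It passes through two propositions, two lemmas and five intermediate theorems. These establish bisimulations and isomorphisms between observers, match TPOs transition by transition, and compare pruning with supervisor synthesis iteration by iteration.

Our proof needs none of these correspondences. A sequence of edits is a run of the monolithic TPO exactly when its input is a string of the system and its output is safe. Lemma 1 shows that both conditions are local, and Lemma 2 shows that the composed TPOs check them. Controllability and nonblockingness then supply an edit for every next event. The argument treats any number of components at once and applies to every nonempty controllable and nonblocking supervisor. It also shows that the premise of the theorem in [1], that the supervisor covers every string of the system, follows from nonemptiness.

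The algorithm and the theorem are due to [1], and the view of opacity through languages comes from [4]–[6]. Lemma 1 is a language form of facts about observers found in [1], [14]–[16], and is proved here directly. The closing step on pruning is the usual greatest-fixed-point argument of supervisory control [17]. Our contribution is the shorter route.

Section II fixes the model and Section III recalls the algorithm. Section IV proves the two lemmas. Section V proves the theorem and discusses the conventions used in reading [1]. Section VI concludes.

## II. MODELS AND BACKGROUND

### A. Automata and Composition

An automaton $A$ has a finite alphabet, a finite state set and a set of initial states. Its transitions are labeled by events of the alphabet or by the unobservable symbol $\tau$. We write $x\overset{s}{\Rightarrow}y$ if some path from $x$ to $y$ spells $s$ once $\tau$ is deleted, and $A\overset{s}{\Rightarrow}y$ if this holds for an initial $x$. The language $\mathcal L(A)$ is the set of all $s$ with $A\overset{s}{\Rightarrow}y$ for some $y$. A deterministic automaton has no $\tau$ transitions, and $x\cdot s$ denotes the state reached from $x$ by $s$, when there is one.

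In a synchronous composition, an event is executed jointly by all components whose alphabets contain it, while $\tau$ is executed by one component at a time. Throughout, $G=G_1\|\cdots\|G_n$, where $G_i$ has alphabet $\Sigma_i$ and at least one initial state. Let $\Sigma=\bigcup_i\Sigma_i$, and let $P_i$ delete the events outside $\Sigma_i$. Projecting a path, and conversely interleaving local paths along $s$, gives

$$G\overset{s}{\Rightarrow}(x_1,\dots,x_n)\iff G_i\overset{P_i(s)}{\Longrightarrow}x_i\ \text{ for all } i. \tag{1}$$

The *quotient* of an automaton by an equivalence has the classes as states. It has a transition $[x]\xrightarrow{\sigma}[y]$ for each transition $x\xrightarrow{\sigma}y$, and a class is initial if it contains an initial state.

### B. Supervisors

Let $M$ be a deterministic automaton with some marked states and some uncontrollable events. A string is *marked* if it leads to a marked state. A state of a composition is marked if all its components are.

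A *supervisor* for $M$ is a subautomaton $\mathcal S$ of $M$. It is *controllable* if $t\in\mathcal L(\mathcal S)$ and $tu\in\mathcal L(M)$ imply $tu\in\mathcal L(\mathcal S)$ for every uncontrollable $u$. It is *nonblocking* if every string of $\mathcal L(\mathcal S)$ extends within $\mathcal L(\mathcal S)$ to a marked string. For a supervisor stored in modular form, $\mathcal L(\mathcal S)$ means the closed-loop language.

### C. Safe Strings and Edit Functions

Each $G_i$ has a set of *secret* states, and a state of $G$ is secret if at least one of its components is. The *observer* $det(A)$ is the deterministic automaton with language $\mathcal L(A)$ in which $s$ leads to the estimate $\{x: A\overset{s}{\Rightarrow}x\}$. An estimate is secret if all its members are. Deleting the secret estimates and keeping the reachable part gives the *desired observer* $det_d(A)$. Its language is the *safe language* $L_{safe}(A)$. Thus $s\in L_{safe}(A)$ exactly when every prefix of $s$ lies in

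$$N(A)=\{s: A\overset{s}{\Rightarrow}x\text{ for some non-secret }x\}.$$

We define the largest TPO directly in the automaton form of [1, Definitions 12 and 23].

**Definition 1 (Three-Player Observer).** Let $D$ and $H$ be deterministic automata over one alphabet, with initial states $d^0$ and $h^0$. The automaton $T(D,H)$ has states of types $Y$, $Z$ and $W$, and starts at $Y(d^0,h^0)$. For states $d$ of $D$ and $h$ of $H$, and events $\alpha,\sigma$ with $h\cdot\alpha$ defined, it has the following transitions.

| Source | Label | Target | Further condition |
|---|---|---|---|
| $Y(d,h)$ | $\alpha$ | $Z(d,h,\alpha)$ | |
| $Z(d,h,\alpha)$ | $\sigma_\alpha$ (insert) | $Z(d\cdot\sigma,h,\alpha)$ | $d\cdot\sigma$ defined |
| $Z(d,h,\alpha)$ | $\epsilon_\alpha$ (keep) | $W(d,h,\alpha)$ | $d\cdot\alpha$ defined |
| $Z(d,h,\alpha)$ | $(\alpha{\to}\epsilon)_\alpha$ (erase) | $W(d,h,\alpha{\to}\epsilon)$ | |
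| $W(d,h,\alpha)$ | $\alpha_{\alpha,w}$ | $Y(d\cdot\alpha,h\cdot\alpha)$ | $d\cdot\alpha$ defined |
| $W(d,h,\alpha{\to}\epsilon)$ | $\alpha_{\alpha\to\epsilon,w}$ | $Y(d,h\cdot\alpha)$ | |

The $Y$ states are marked. The labels leaving $Z$ states are called *decisions*, and they are the only controllable events. If $D$ is empty, so is $T(D,H)$.

The renaming $\rho$ of [1] drops the subscripts. A subscript is determined by the source state, so $t$ and $\rho(t)$ describe the same path, and we omit $\rho$.

**Definition 2 (Rounds, Plays and Runs).** A *round* with input $\alpha$ is a string

$$\alpha\,\sigma^1_\alpha\cdots\sigma^m_\alpha\,\epsilon_\alpha\,\alpha_{\alpha,w}\qquad\text{or}\qquad\alpha\,\sigma^1_\alpha\cdots\sigma^m_\alpha\,(\alpha{\to}\epsilon)_\alpha\,\alpha_{\alpha\to\epsilon,w},$$

where $m\ge0$. Its output is $\sigma^1\cdots\sigma^m\alpha$ or $\sigma^1\cdots\sigma^m$, respectively. A *play* $t$ is a concatenation of zero or more rounds. Its input $P_e(t)$ and output $l(t)$ are the concatenated inputs and outputs of its rounds. A *run* of an automaton is a play in its language.

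By the table, a round advances $h$ by its input and $d$ by its output, and it can be executed exactly when both results are defined. Hence

$$\text{a play } t\text{ is a run of }T(D,H)\iff P_e(t)\in\mathcal L(H)\text{ and }l(t)\in\mathcal L(D). \tag{2}$$

**Definition 3 (Edit Constraint).** Fix $k\ge0$. A string satisfies $\Phi$ if its sequence of decisions never has $k+1$ erasures in a row. The counter automaton $K$ has states $0,\dots,k+1$ and starts at $0$. From a state $j\le k$, an erasure leads to $j+1$ and any other decision leads to $0$. State $k+1$ has no outgoing transition and is the only unmarked state. When $K$ is composed with other automata, its alphabet is the set of decisions that label their transitions.

Let $T_\Phi$ be $T(det_d(G),det(G))\,\|\,K$ with the states of count $k+1$ deleted. By (2), its runs are the plays that have input in $\mathcal L(G)$, have output in $L_{safe}(G)$, and satisfy $\Phi$.

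**Definition 4 (All Edit Structure).** A subautomaton of $T_\Phi$ is *complete* if each of its $Z$ and $W$ states has a successor and each $s\in\mathcal L(G)$ is the input of one of its runs. The AES is the union of the complete subautomata.

In [1] the AES is also described by *pruning*. One repeatedly deletes the $Z$ and $W$ states that deadlock or cannot reach a $Y$ state, and the $Y$ states that have lost a successor. Our proof covers both descriptions.

**Definition 5 (Edit Function).** An edit function $f_e$ chooses a round $r(s,\alpha)$ with input $\alpha$ for each $s\alpha\in\mathcal L(G)$. Its plays are $t_\epsilon=\epsilon$ and $t_{s\alpha}=t_s\,r(s,\alpha)$, and $f_e(s)=l(t_s)$. It is *privately safe* if every $f_e(s)$ lies in $L_{safe}(G)$, and it satisfies $\Phi$ if every $t_s$ does. We write $f_e\in AES$ if, for each $s\in\mathcal L(G)$, some run of the AES has input $s$ and output $f_e(s)$.

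## III. THE COMPOSITIONAL ALGORITHM

Algorithm CA-AES uses the following abstractions [1, Definitions 19–22].

**Definition 6 (Abstractions).** An equivalence $\sim$ on states is an *observation equivalence* if $x\sim x'$ and $x\overset{s}{\Rightarrow}y$ imply $x'\overset{s}{\Rightarrow}y'$ for some $y'\sim y$. It is *opaque* if it never relates a secret state to a non-secret one. In that case a class is secret when its members are. On a deterministic automaton, these two notions are called *bisimulation* and *opaque bisimulation*, and the quotient is again deterministic.

The steps of the algorithm are as follows.

(i) Let $\tilde G_i$ be a quotient of $G_i$ by an opaque observation equivalence.

(ii) Let $H_i$ and $H_{i,ob}$ be quotients of $det(\tilde G_i)$ by a bisimulation and an opaque bisimulation, respectively.

(iii) Let $D_i=det_d(H_{i,ob})$.

(iv) Build $T(D_i,H_i)$ over $\Sigma_i$ and transform it into $G_i^T$ by Definition 7. Write $G^T=G_1^T\|\cdots\|G_n^T$.

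(v) Compute the least restrictive controllable and nonblocking supervisor for $G^T\|K$.

**Definition 7 (Transformed Automaton [1, Definitions 23 and 24]).** The automaton $G_i^T$ is $T(D_i,H_i)$ with a self-loop at every $Y$ state for every event of $\Sigma\setminus\Sigma_i$. Its alphabet consists of:

- **(A1)** all events of $\Sigma$;
- **(A2)** $\theta_\alpha$ for each of its states $Z(d,h,\alpha)$ and each $\theta\in\Theta_i=\Sigma_i\cup\{\epsilon\}\cup\{\sigma{\to}\epsilon:\sigma\in\Sigma_i\}$, and $\sigma_{a,w}$ for each of its states $W(d,h,a)$ and each $\sigma\in\Sigma_i$;
- **(A3)** $\sigma_\alpha$, $\sigma_{\alpha,w}$ and $\sigma_{\alpha\to\epsilon,w}$ whenever $\sigma\in\Sigma_i\cap\Sigma_j$ and $\alpha\in\Sigma_j\setminus\Sigma_i$ for some $j$.

The events in (A3) label no transition of $G_i^T$, so $G_i^T$ blocks them.

## IV. ABSTRACTION AND SYNCHRONIZATION

### A. The two languages are local

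The first lemma is all that we need about steps (i)–(iii).

**Lemma 1.** For every $s\in\Sigma^*$,

$$\begin{aligned}s\in\mathcal L(G)&\iff P_i(s)\in\mathcal L(H_i)\text{ for all }i,\\ s\in L_{safe}(G)&\iff P_i(s)\in\mathcal L(D_i)\text{ for all }i.\end{aligned}$$

*Proof:* A quotient by an observation equivalence preserves $\mathcal L$, and it preserves $N$ if the equivalence is opaque. Indeed, every path maps to a path of the quotient. Conversely, if $[x]\xrightarrow{\sigma}[y]$ in the quotient, then every member of $[x]$ has a path into $[y]$ with the same observable label. So a path from an initial class lifts, step by step, to a path that starts at an initial state, spells the same string and ends in the same class.

Passing to the observer also preserves $\mathcal L$ and $N$, by the definition of a secret estimate. Since $N$ determines $L_{safe}$, we obtain

$$\mathcal L(H_i)=\mathcal L(G_i),\qquad\mathcal L(D_i)=L_{safe}(G_i). \tag{3}$$

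The first claim now follows from (1). The non-secret states of $G$ are the tuples of non-secret states, so (1) also shows that $s\in N(G)$ if and only if $P_i(s)\in N(G_i)$ for all $i$. Apply this to all prefixes of $s$. Their projections are exactly the prefixes of $P_i(s)$, which gives the second claim. ∎

### B. One round of the composed TPOs

The second lemma shows that each component follows its own projection of the global input and output.

**Lemma 2.** A string $t\in\mathcal L(G^T)$ is marked if and only if it is a play. In that case it takes each $G_i^T$ to

$$Y\big(d_i^0\cdot P_i(l(t)),\ h_i^0\cdot P_i(P_e(t))\big),$$

and in particular both entries are defined.

*Proof:* Start from a marked state, with each $G_i^T$ at $Y(d_i,h_i)$. The next event must be some $\alpha\in\Sigma$. Call component $i$ *active* if $\alpha\in\Sigma_i$. The active components move to $Z(d_i,h_i,\alpha)$, and the others take their self-loops.

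By (A1), no event of $\Sigma$ can occur until the active components are back at $Y$ states. Until then the other components cannot move, so each event is executed by some active component $j$. While the active components are at $Z$ states, there are two cases.

1. The event is an insertion $\sigma_\alpha$ with $\sigma\in\Sigma_j$. Every $i$ with $\sigma\in\Sigma_i$ is active, since otherwise it would block the event by (A3). By (A2), each such $i$ takes part and replaces $d_i$ by $d_i\cdot\sigma$. No other component has a transition with this label.

2. The event is $\epsilon_\alpha$ or $(\alpha{\to}\epsilon)_\alpha$. By (A2), all active components take part, and they enter states $W(d_i,h_i,a)$ with the same $a$. The only possible next event is $\alpha_{a,w}$, in which they all take part, again by (A2). It returns them to $Y$ states, replacing $h_i$ by $h_i\cdot\alpha$ and, if $a=\alpha$, replacing $d_i$ by $d_i\cdot\alpha$.

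Thus $G^T$ can only spell out a round $r$, and it is next at a marked state exactly when $r$ is finished. By then every $h_i$ has advanced by $P_i(P_e(r))$ and every $d_i$ by $P_i(l(r))$. Induction on the number of rounds completes the proof. ∎

## V. FROM SUPERVISORS TO EDIT FUNCTIONS

We can now prove that the algorithm is sound.

**Theorem 1.** Let $G$, $\Phi$ and the AES be as in Section II, and let $G^T$ be given by steps (i)–(iv). Let $\mathcal S$ be any controllable and nonblocking supervisor for $G^T\|K$ with $\mathcal L(\mathcal S)\neq\emptyset$, and let $R$ be the set of plays in $\mathcal L(\mathcal S)$.

(a) Every string of $\mathcal L(\mathcal S)$ is a prefix of a member of $R$, and every $s\in\mathcal L(G)$ is the input of a member of $R$.

(b) Every $t\in R$ is a run of the AES.

(c) For every $t\in R$ there is an edit function $f_e\in AES$ with $l(t)=f_e(P_e(t))$. It is privately safe, it satisfies $\Phi$, and all its plays lie in $R$.

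*Proof:* Since $\mathcal S$ is nonblocking, each of its strings extends to a marked string, which lies in $R$ by Lemma 2. This is the first half of (a). For the same reason $K$ never reaches $k+1$, so every string of $\mathcal S$ satisfies $\Phi$. For $t\in R$, Lemmas 1 and 2 give $P_e(t)\in\mathcal L(G)$ and $l(t)\in L_{safe}(G)$. Hence every $t\in R$ is a run of $T_\Phi$.

Next, the supervisor can answer every event of the system:

$$t\in R,\ \ P_e(t)\alpha\in\mathcal L(G)\ \Longrightarrow\ tr\in R\text{ for some round }r\text{ with input }\alpha. \tag{4}$$

Indeed, after $t$, every $G_i^T$ with $\alpha\in\Sigma_i$ can execute $\alpha$, by Lemmas 1 and 2. The others have a self-loop, and $\alpha$ is not in the alphabet of $K$. Controllability gives $t\alpha\in\mathcal L(\mathcal S)$. Extend $t\alpha$ to a member of $R$ and cut it at the end of the round that $\alpha$ opens. This proves (4).

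Starting from $t_\epsilon=\epsilon\in R$, use (4) to choose rounds $r(s,\alpha)$ by induction on the length of $s$. This defines an edit function $f_e$ with $t_s\in R$ for all $s\in\mathcal L(G)$, which completes (a). By the first paragraph, $f_e$ is privately safe and satisfies $\Phi$. Given $t\in R$, we may choose the rounds of $t$ along the prefixes of $P_e(t)$, because every initial sequence of rounds of $t$ lies in $R$. Then $f_e(P_e(t))=l(t)$. So (c) follows from (b).

For (b), let $U$ be the subautomaton of $T_\Phi$ formed by the paths of the runs in $R$. Runs end at $Y$ states, so every $Z$ or $W$ state of $U$ reaches a $Y$ state within $U$. Together with (a), this shows that $U$ is complete, so it is contained in the AES.

The same holds for the description by pruning. Every $Y$ state of $U$ is the end of some $t\in R$. If $\alpha$ leaves this state in $T_\Phi$, then $P_e(t)\alpha\in\mathcal L(G)$, and (4) puts that transition in $U$. Hence no pruning rule applies to a state of $U$ while $U$ is intact, and $U$ is never pruned. ∎

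The main theorem of [1] asserts, for the supervisor of step (v), that

$$\big[\forall s\in\mathcal L(G)\ \exists t\in\mathcal L(\mathcal S):P_e(\rho(t))=s\big]\ \Longrightarrow\ \big[l(\rho(t))=f_e(s)\text{ with }f_e\in AES\big].$$

Its premise forces $\mathcal L(\mathcal S)\ne\emptyset$, so Theorem 1 applies. Part (c) gives the conclusion for every play $t$ of $\mathcal S$. It also gives a single $f_e$ that serves all $s$ at once, with witnesses $t_s$.

**Remark 1.** The definition of the AES in [1] does not mention the erasure count, but the count is needed. Let $G$ be one non-secret state with a self-loop $\alpha$, and let $k=1$. The least restrictive supervisor allows the first $\alpha$ to be erased, since all later ones can be kept. Without the counter, the TPO has a single $Y$ state. Any subautomaton containing that erasing round can then repeat it and violate $\Phi$.

An AES without the count would therefore falsify the main theorem of [1]. It would also falsify [1, Theorem 2], which says that the AES embeds exactly the privately safe edit functions satisfying $\Phi$. We did not use that characterization. Since (c) proves both properties directly, $f_e$ is embedded in any structure for which it holds.

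**Remark 2.** Three smaller conventions were fixed in reading [1].

- The labels of the added self-loops belong to the alphabet of $G_i^T$.
- The set $\Theta_i$ contains all edit decisions over $\Sigma_i$, so a component blocks an insertion that it never allows. This is needed as well. Let $k=1$, and let $G_1$ and $G_2$ both consist of $0\xrightarrow{\alpha}1$ and $0\xrightarrow{\beta}2$, with initial state $0$ and with state $1$ of $G_1$ as the only secret. If $\alpha_\beta$ were missing from the alphabet of $G_1^T$, the supervisor could replace $\beta$ by the unsafe output $\alpha$.
- Our $K$ has $k+2$ states, as in the worked example of [1], whereas [1, Definition 25] prints a shorter counter. The proof is unchanged if step (v) uses the shorter one, because it also enforces $\Phi$ and has only decisions in its alphabet.

**Remark 3.** Steps (i)–(iii) enter only through (3). Theorem 1 therefore holds for any deterministic automata $H_i$ and $D_i$ over $\Sigma_i$ with those two languages.

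## VI. CONCLUSION

We proved the soundness of Algorithm CA-AES from two facts: the system language and the safe language are determined locally, and one round of the composed TPOs advances each component by the projections of its input and output. The result holds for any number of components and any nonempty controllable and nonblocking supervisor, with an AES that records the erasure count. As in [1], completeness is not claimed. Case 1 in the proof of Lemma 2 shows how edits can be lost: $\sigma$ can be inserted before $\alpha$ only if every $\Sigma_i$ that contains $\sigma$ also contains $\alpha$.

## REFERENCES

[1] S. Mohajerani, Y. Ji, and S. Lafortune, "Compositional and abstraction-based approach for synthesis of edit functions for opacity enforcement," arXiv:1910.00417, 2019.

[2] J. W. Bryans, M. Koutny, L. Mazaré, and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Information Security*, vol. 7, 2008.

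[3] A. Saboori and C. N. Hadjicostis, "Notions of security and opacity in discrete event systems," in *Proc. IEEE Conf. Decision and Control*, 2007.

[4] F. Lin, "Opacity of discrete event systems and its applications," *Automatica*, vol. 47, 2011.

[5] Y.-C. Wu and S. Lafortune, "Comparative analysis of related notions of opacity in centralized and coordinated architectures," *Discrete Event Dynamic Systems*, vol. 23, 2013.

[6] A. Wintenberg, M. Blischke, S. Lafortune, and N. Ozay, "A general language-based framework for specifying and verifying notions of opacity," arXiv:2103.10501, 2021.

[7] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[8] J. Dubreil, P. Darondeau, and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[9] Y.-C. Wu and S. Lafortune, "Synthesis of insertion functions for enforcement of opacity security properties," *Automatica*, vol. 50, 2014.

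[10] Y.-C. Wu, V. Raman, B. C. Rawlings, S. Lafortune, and S. A. Seshia, "Synthesis of obfuscation policies to ensure privacy and utility," *J. Automated Reasoning*, vol. 60, 2018.

[11] Y. Ji, X. Yin, and S. Lafortune, "Opacity enforcement using nondeterministic publicly known edit functions," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[12] W. Duan, R. Liu, M. P. Fanti, C. N. Hadjicostis, and Z. Li, "Opacity enforcement by edit functions under incomparable observations," arXiv:2410.08471, 2024.

[13] R. Milner, *Communication and Concurrency*. Prentice Hall, 1989.

[14] S. Mohajerani and S. Lafortune, "Transforming opacity verification to nonblocking verification in modular systems," arXiv:1904.06242, 2019.

[15] M. Noori-Hosseini, B. Lennartson, and C. N. Hadjicostis, "Incremental observer reduction applied to opacity verification and synthesis," arXiv:1812.08083, 2018.

[16] S. Mohajerani, Y. Ji, and S. Lafortune, "Efficient synthesis of edit functions for opacity enforcement using bisimulation-based abstractions," in *Proc. IEEE Conf. Decision and Control*, 2018.

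[17] C. G. Cassandras and S. Lafortune, *Introduction to Discrete Event Systems*, 2nd ed. Springer, 2008.
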